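# There Is No Second Peak: The Dirichlet-Multinomial Likelihood Is Unimodal at Equal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The beta-binomial and the Dirichlet-multinomial are the standard models for overdispersed counts, from litters in toxicology to per-prompt successes in a pass@$k$ evaluation. Their log-likelihood is not concave. Can it have a second peak? Levin and Reeds showed in 1977 that it cannot in the concentration parameter, with the mean held fixed. We answer the question with all parameters free. For any number of categories and any data with a common sample size, the likelihood has at most one stationary point, and that point is its nondegenerate global maximum. It exists exactly when Pearson's dispersion index exceeds its multinomial value and some observation uses two categories. The proof counts the sign changes of a function under a Laplace transform, and turns the result into two prices that bound the curvature of every category at once. It follows that Minka's fixed-point iteration converges to the maximum from every start. The common sample size cannot be dropped: data with $m$ different sizes can have $m$ peaks.

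## 1 Introduction

An evaluation log records how many of $n$ attempts solved each of $N$ prompts. A common way to extrapolate pass@$k$ from it is to fit a Beta law to the per-prompt success rates by maximum likelihood [8]. This is the beta-binomial model [14], the two-category case of the Dirichlet-multinomial [12]. The fit is computed by a local method [11, 17], on an objective that is not concave. If there were two peaks, the reported curve would depend on the starting point.

One-parameter versions of this question are classical. Good [6] conjectured that the symmetric Dirichlet-multinomial likelihood is unimodal in its concentration. Levin and Reeds [9] proved it, also for several samples and a fixed asymmetric mean. In practice the mean is estimated too, and unimodality along each ray does not exclude a saddle between two peaks on different rays. To our knowledge the joint problem has remained open, even for two categories.

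We solve it with the method Liu [10] uses to compare pass@$k$ curves. Liu writes a difference of curves as a Laplace transform and bounds its crossings by the sign changes of the integrand. Liu also rules out improving directions by summing prices against a conserved total. Our problem has two conserved totals: the counts add up to $n$, and the parameters add up to the concentration. A crossing argument supplies a price for each, and summing over categories makes every stationary point a strict maximum.

**Contributions.**

- **No second peak (Theorem 1).** Uniqueness in all parameters, with the exact condition for a finite maximizer, including the boundary case.
- **The price inequality (Theorem 2).** A bound on digamma differences that involves no data and works for any number of categories.
- **The scope (Theorem 3).** With $m$ sample sizes there can be $m$ peaks, already for the beta-binomial.
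- **Two consequences (Corollaries 1 and 2).** The standard fitting algorithm converges globally, and the fit has a unique limit even when the mixing law is not Dirichlet.

Complete proofs are in the appendix. None relies on numerical computation.

## 2 Model and results

**Setup.** There are $d\ge2$ categories, and an observation is a vector $x$ of nonnegative integer counts. Let $\pi$ be a finitely supported law of such vectors, usually the empirical law of the data. Expectations and variances are under $\pi$. For $\alpha\in(0,\infty)^d$ put $K=\sum_c\alpha_c$ and $|x|=\sum_cx_c$. Up to a constant, the mean log-likelihood is

$$
\ell(\alpha)=\mathbb E\Big[\sum_{c=1}^d\sum_{j=0}^{x_c-1}\log(\alpha_c+j)-\sum_{j=0}^{|x|-1}\log(K+j)\Big].
$$

The *profile* $L(K)$ is the maximum of $\ell$ over the slice $\sum_c\alpha_c=K$.

**The score.** Let $\psi$ be the digamma function. For $a>0$ and real $k\ge0$ define

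$$
T(a,k)=\psi(a+k)-\psi(a),\qquad S(a,k)=\psi'(a)-\psi'(a+k).
$$

For integer $k$ these equal $\sum_{j<k}(a+j)^{-1}$ and $\sum_{j<k}(a+j)^{-2}$. When all observations have size $n$, put $h_c(a)=\mathbb E\,T(a,x_c)$ and $h_0(a)=T(a,n)$. Then $\partial_c\ell=h_c(\alpha_c)-h_0(K)$.

**Dispersion.** Pearson's index is

$$
D=\sum_{c=1}^d\frac{\operatorname{Var}(x_c)}{\mathbb E x_c}.
$$

It equals $d-1$ for a multinomial law. Call $\pi$ *pure* if every observation has only one nonzero count, and *mixed* otherwise.

### 2.1 Assumptions

**Assumption 1 (Common size).** Every observation has $|x|=n$, where $n\ge2$.

At $n=1$ the likelihood depends only on $\alpha/K$.

**Assumption 2 (Every category occurs).** $\mathbb E x_c>0$ for all $c$.

A category that never occurs drives its parameter to zero and is deleted before fitting.

### 2.2 Statements

**Theorem 1 (No second peak).** *Under Assumptions 1 and 2, exactly one of the following holds.*

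- *(a) (Overdispersed.) $\pi$ is mixed and $D>d-1$. Then $\ell$ has exactly one stationary point $\alpha^\star$. It is the unique global maximizer, and its Hessian is negative definite. The profile increases strictly up to $K^\star=\sum_c\alpha_c^\star$ and then decreases strictly.*
- *(b) (Not overdispersed.) $D\le d-1$. Then $\ell$ has no stationary point, and the profile is strictly increasing.*
- *(c) (Pure.) $\pi$ is pure. Then $\ell$ has no stationary point, and the profile is strictly decreasing.*

**Theorem 2 (Price inequality).** *For every $K>0$ and integer $n\ge2$ there are $\lambda>0$ and $\nu\in\mathbb R$ such that*

$$
\frac{T(K,n)^2}{S(K,n)}=\lambda K\,T(K,n)+\nu n, \tag{1}
$$

*while for all $0<a<K$ and all integers $k\ge1$,*

$$
\frac{T(a,k)^2}{S(a,k)}<\lambda a\,T(a,k)+\nu k. \tag{2}
$$

**Theorem 3 (Many sizes, many peaks).** *For every $m\ge1$ there is a finite data set with $d=2$ and $m$ distinct sample sizes whose likelihood has at least $m$ strict local maxima.*

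**Corollary 1 (Global convergence).** *In case (a) of Theorem 1, Minka's iteration [11]*

$$
\alpha_c\leftarrow\alpha_c\,\frac{h_c(\alpha_c)}{h_0(K)},\qquad c=1,\dots,d,
$$

*converges to $\alpha^\star$ from every positive start, eventually at a geometric rate.*

**Corollary 2 (A unique target under misspecification).** *Let $p$ be a random probability vector with all $\mathbb E p_c>0$. Assume it is not almost surely constant and not almost surely a vertex of the simplex. Draw $N$ independent observations, each multinomial of size $n\ge2$ with its own copy of $p$. Almost surely, the maximum likelihood estimate exists and is unique for all large $N$. It converges to the unique maximizer of the population likelihood, and it is asymptotically normal at rate $\sqrt N$.*

**What is new.** That mixed, overdispersed data have some stationary point follows from an elementary expansion at the boundary. The content of Theorem 1 is that there is no second stationary point, and none at all without overdispersion. A local test at the multinomial boundary therefore determines the global shape of the profile.

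## 3 The price of curvature

### 3.1 No second peak

Each of $h_0,\dots,h_d$ decreases strictly from $\infty$ to $0$. Let $a_0(t),\dots,a_d(t)$ be their inverses, and define

$$
G(t)=\sum_{c=1}^d a_c(t)-a_0(t),\qquad t>0.
$$

The stationary points of $\ell$ are exactly the vectors $\mathbf a(t)=(a_1(t),\dots,a_d(t))$ with $G(t)=0$. So we must count the crossings of two curves.

**Argument for Theorem 1.** Put $s_c=-h_c'(a_c(t))$, so that $G'=1/s_0-\sum_{c\ge1}1/s_c$. Suppose $G(t)\le0$. Theorem 2 then bounds each $t^2/s_c$ by a charge that is linear in the category's parameter and mean count. The parameters total at most $a_0(t)$, and the mean counts total $n$. By (1), the charges total at most $t^2/s_0$. Hence $G$ is increasing wherever it is nonpositive, and it crosses zero at most once.

**Verification.** Take $d=n=2$, with success counts $0,1,2$ equally frequent. Then $D=4/3$. The stationary point is $\alpha^\star=(1,1)$, at $t=5/6$. Here $s_1=s_2=3/4$ and $s_0=13/36$, so $G'=36/13-8/3=4/39$. The sign is as predicted, although the two terms differ by less than four percent.

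### 3.2 Where the prices come from

**Argument for Theorem 2.** We first vary the count. At $a=K$, the ratio $T/S$ is a strictly concave function of $k/T$ (Lemma 4). Its tangent at $k=n$ defines $\lambda$ and $\nu$.

We then vary the parameter. After rescaling, $T(a,k)$ is a sum over a lattice of mesh $1/a$, so $a<K$ means a coarser lattice. We match it to a lattice of mesh $1/K$ with the same normalized $T$. The difference between them is the Laplace transform of a function with one sign change. This forces the coarser lattice to have the larger normalized $S$ (Lemma 2), which puts it strictly below the tangent.

### 3.3 Unequal sizes

**Argument for Theorem 3.** A suitable block of observations of size $n$ pushes $K$ up at $K=10^{-4}n$ and down at $K=n$. We place such blocks at geometrically spaced sizes, and weight them so that each controls its own range of $K$. This adapts the tightness construction of [10].

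## 4 One curve, two uses

The curve $\mathbf a(t)$ also controls the algorithm. Minka's map preserves the coordinatewise order, and it multiplies $\mathbf a(t)$ by a scalar that exceeds one exactly when $G(t)>0$. Every starting point lies between a point of the curve that moves up and one that moves down. Uniqueness makes their orbits converge to the same limit, which gives Corollary 1.

The crossing of $G$ is transversal, so it moves smoothly with $\pi$. This gives Corollary 2. General misspecification theory [16] assumes that the population maximizer is unique and nondegenerate. For this model both properties are now proved.

## 5 A diagnostic for evaluation logs

Take a log with $n\ge2$ attempts per prompt and overall success rate $\bar p\in(0,1)$. Let $V$ be the variance of the success counts, with divisor $N$. Then $D=V/(n\bar p(1-\bar p))$, and Theorem 1 gives three outcomes.

- If $V\le n\bar p(1-\bar p)$, no finite fit exists, and the likelihood favors $K\to\infty$.
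- If every prompt is solved always or never, no finite fit exists, and the likelihood favors $K\to0$.
- Otherwise the fit is unique, and bisection on $G$ finds it.

In the last case, with category 2 denoting failure, the fitted pass@$k$ curve $1-\prod_{j<k}(\alpha_2^\star+j)/(K^\star+j)$ is determined by the log alone. The guarantee does not cover logs with different numbers of attempts per prompt.

## 6 Related work

**Fitting overdispersed counts.** The models go back to Skellam [14] and Mosimann [12]. Minka [11] and Zhou and Lange [17] give algorithms that increase the likelihood at each step. Ascent alone does not identify the limit as a global maximum. When the probability vectors themselves are observed, the Dirichlet log-likelihood is concave [13]. Observing only counts destroys this concavity.

**Uniqueness of likelihood roots.** The analogous question for the negative binomial was raised by Anscombe [2] and answered in [9]; see also [3]. There the fitted mean is the sample mean, so only one parameter remains. The Dirichlet-multinomial has no such closed-form reduction.

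**Mathematical tools.** The sign-change argument is the simplest case of variation diminishing [7]. The coefficient-ratio rule in Lemma 1 is due to Biernacki and Krzyż [4]. The first inequality of Lemma 3 is the known convexity of $1/\psi'$ [15, 1], which we reprove. The digamma integral formulas are standard [5].

## 7 Closest work

**Levin and Reeds [9].** They introduced variation diminishing for Laplace transforms into the study of this likelihood, and the fixed-mean result is theirs. It controls the direction $\alpha\mapsto r\alpha$. Theorem 2 controls all directions at a stationary point, which is what is needed once the mean is estimated.

**Liu [10].** That paper concerns reinforcement learning and does not consider estimation. We take from it the plan of combining a crossing count, a price certificate and a separated-scales example. Liu's prices come from linear duality, whereas ours come from a tangent line. No theorem of [10] is assumed.

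**Summary.** For a common sample size, existence and uniqueness are settled for every number of categories. For $m$ sizes, Theorem 3 shows that $m$ peaks can occur. We do not prove an upper bound on their number in that case.

# Appendix: proofs

For $u>0$ define

$$
g(u)=\frac{u}{1-e^{-u}},\qquad \gamma(u)=\frac{ug'(u)}{g(u)}=1-\frac{u}{e^u-1},\qquad \varepsilon(u)=\frac{u\gamma'(u)}{\gamma(u)}.
$$

Note that $0<\gamma<1$. We use the standard formulas

$$
\psi'(b)=\int_0^\infty e^{-bu}g(u)\,du,\qquad
T(a,k)=\int_0^\infty e^{-au}\,\frac{1-e^{-ku}}{1-e^{-u}}\,du,\qquad S=-\partial_aT. \tag{3}
$$

## A Proof of Theorem 1 (no second peak)

We use Theorem 2, which is proved independently in Appendix B.

**The crossing inequality.** We claim that

$$
G(t)\le0\quad\Longrightarrow\quad G'(t)>0. \tag{4}
$$

Suppose $G(t)\le0$. Write $a_c=a_c(t)$ and $K=a_0(t)$. Since $d\ge2$, we have $a_c<K$ for every $c\ge1$. Also

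$$
t=\mathbb E\,T(a_c,x_c)=T(K,n),\qquad s_c=\mathbb E\,S(a_c,x_c),\qquad s_0=S(K,n).
$$

The event $x_c\ge1$ has positive probability, and $T=S=0$ off it. Cauchy–Schwarz and (2) give

$$
\frac{t^2}{s_c}\le\mathbb E\Big[\frac{T(a_c,x_c)^2}{S(a_c,x_c)};\ x_c\ge1\Big]<\lambda a_ct+\nu\,\mathbb E x_c .
$$

Sum over $c$, and use $\lambda>0$ and (1):

$$
\sum_{c=1}^d\frac{t^2}{s_c}<\lambda t\sum_{c=1}^da_c+\nu n\le\lambda tK+\nu n=\frac{t^2}{s_0}.
$$

Since $a_c'=-1/s_c$ for $c=0,\dots,d$, this proves (4).

Thus $G$ has positive derivative at every zero, so it has at most one zero. Moreover, if $G(t_0)\le0$, then $G$ is negative and strictly increasing on $(0,t_0)$.

**The two ends.** As $a\to\infty$,

$$
h_c(a)=\frac{\mathbb E x_c}{a}-\frac{\mathbb E[x_c(x_c-1)]}{2a^2}+O(a^{-3}).
$$

Inverting gives, as $t\to0$,

$$
a_c(t)=\frac{\mathbb E x_c}{t}-\frac{\mathbb E[x_c(x_c-1)]}{2\,\mathbb E x_c}+o(1),\qquad a_0(t)=\frac nt-\frac{n-1}2+o(1).
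$$

Since $\sum_c\mathbb E[x_c(x_c-1)]/\mathbb E x_c=D+n-d$, we obtain

$$
G(0^+)=\tfrac12\,(d-1-D). \tag{5}
$$

As $a\to0$, we have $a\,h_c(a)\to\pi(x_c\ge1)$ and $a\,h_0(a)\to1$. Hence

$$
\lim_{t\to\infty}tG(t)=\sum_c\pi(x_c\ge1)-1, \tag{6}
$$

which is positive when $\pi$ is mixed.

**The profile.** On each slice $\sum_c\alpha_c=K$ the function $\ell$ is strictly concave. By the Lagrange conditions its maximizer is $\mathbf a(t)$, where $t$ is the unique solution of $\sum_{c\ge1}a_c(t)=K$. This $t$ decreases from $\infty$ to $0$ as $K$ increases. Differentiating,

$$
L'(K)=t-h_0(K)=h_0(a_0(t))-h_0\Big(\sum_{c\ge1}a_c(t)\Big).
$$

Since $h_0$ is decreasing, $L'(K)$ has the sign of $G(t)$.

**(a) Overdispersed.** By (4), (5) and (6), $G$ has one zero $t^\star$, is negative before it, and is positive after it. So $L$ increases and then decreases. The point $\alpha^\star=\mathbf a(t^\star)$ is therefore the unique stationary point and the unique global maximizer.

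Its Hessian is $s_0\mathbf 1\mathbf 1^\top-\operatorname{diag}(s_1,\dots,s_d)$. For $v\ne0$, Cauchy–Schwarz and (4) give

$$
s_0\Big(\sum_cv_c\Big)^2\le s_0\Big(\sum_c\frac1{s_c}\Big)\sum_cs_cv_c^2<\sum_cs_cv_c^2 .
$$

So the Hessian is negative definite.

**(b) Not overdispersed.** If $G(t_0)\le0$ for some $t_0$, then $G$ is negative and increasing on $(0,t_0)$. This forces $G(0^+)<0$, contradicting (5). Hence $G>0$ everywhere.

**(c) Pure.** Write $\alpha=Kp$ with $p$ fixed. An observation concentrated in category $c$ contributes $\sum_{j<n}\log\frac{Kp_c+j}{K+j}$. Its derivative in $K$ is negative, because $p_c<1$ and $n\ge2$. So there is no stationary point, and $L$ decreases strictly.

Finally, a pure law has $D=n(d-1)>d-1$. The three cases are therefore exclusive and exhaustive. $\square$

## B Proof of Theorem 2 (price inequality)

**Lemma 1.** *The function $\varepsilon$ is positive and strictly decreasing, with $\varepsilon(0^+)=1$. In particular, $\gamma$ increases strictly and $\gamma(u)/u$ decreases strictly. Moreover,*

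$$
u\gamma'+\gamma^2\le\tfrac43\gamma. \tag{7}
$$

*Proof.* We have

$$
\varepsilon(u)=\frac{u(ue^u-e^u+1)}{(e^u-1)(e^u-1-u)}=\frac{\sum_{j\ge3}A_ju^j/j!}{\sum_{j\ge3}B_ju^j/j!},\qquad A_j=j(j-2),\quad B_j=2^j-j-2.
$$

Here $A_3/B_3=1$ and $A_4/B_4=4/5$. For $j\ge4$ we have $A_{j+1}<2A_j$ and $B_{j+1}>2B_j$. So $A_j/B_j$ decreases strictly. The numerator of $\varepsilon'$ is then

$$
\sum_{j>l}(j-l)(A_jB_l-A_lB_j)\frac{u^{j+l-1}}{j!\,l!}<0.
$$

For (7), put $E=e^u-1$. Then

$$
3E^2\big(\tfrac43\gamma-\gamma^2-u\gamma'\big)=E^2+5uE-3u^2E-6u^2=\sum_{j\ge3}(2^j-3j^2+8j-2)\frac{u^j}{j!}.
$$

The bracketed coefficients for $j=3,\dots,7$ are $3,-2,-5,2,35$, and all later ones are positive. Keeping only $j=3,4,5,7$ gives the lower bound

$$
\frac{u^3}{144}\big(u^4-6u^2-12u+72\big)=\frac{u^3}{144}\big((u^2-6)^2+6(u-1)^2+30\big)>0.\qquad\square
$$

Define the normalized quantities

$$
\rho(a,k)=\frac{aT(a,k)}k,\qquad \sigma(a,k)=\frac{a^2S(a,k)}k .
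$$

**Lemma 2 (One crossing).** *Let $0<a<K$, and let $k,k'>1$ be real. If $\rho(a,k)=\rho(K,k')$, then $\sigma(a,k)>\sigma(K,k')$.*

*Proof.* Substituting $u=y/a$ in (3) gives

$$
\rho(a,k)=\int_0^\infty e^{-y}H_{a,k}(y)\,dy,\qquad \sigma(a,k)=\int_0^\infty ye^{-y}H_{a,k}(y)\,dy,
$$

where

$$
H_{a,k}(y)=\frac{g(y/a)}{g(ky/a)}=\exp\Big(-\int_{1/a}^{k/a}\gamma(vy)\,\frac{dv}v\Big).
$$

Put $I=[1/a,k/a]$ and $I'=[1/K,k'/K]$, so that $I'$ starts strictly to the left of $I$. Then

$$
\log\frac{H_{a,k}(y)}{H_{K,k'}(y)}=\int_{I'\setminus I}\gamma(vy)\frac{dv}v-\int_{I\setminus I'}\gamma(vy)\frac{dv}v. \tag{8}
$$

If $I\subset I'$, then (8) is positive for all $y$, contradicting the equality of the two values of $\rho$. So both sets in (8) have positive length, and the first lies to the left of the second. Choose $v_0$ separating them.

The derivative of $\log(\gamma(vy)/\gamma(v_0y))$ with respect to $\log y$ is $\varepsilon(vy)-\varepsilon(v_0y)$. By Lemma 1 it is positive for $v<v_0$ and negative for $v>v_0$. Hence (8), divided by $\gamma(v_0y)$, increases strictly in $y$.

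The difference $H_{a,k}-H_{K,k'}$ integrates to zero against $e^{-y}$. It therefore changes sign exactly once, from negative to positive, at some $y_0$. Consequently

$$
\sigma(a,k)-\sigma(K,k')=\int_0^\infty(y-y_0)\,e^{-y}\,(H_{a,k}-H_{K,k'})\,dy>0.\qquad\square
$$

**Lemma 3 (Two trigamma inequalities).** *For $b>0$ let $\xi_j=(-1)^j(\log\psi')^{(j)}(b)$. Then $\xi_1,\xi_2>0$, and*

$$
\xi_2<\xi_1^2,\qquad 2\xi_1\xi_3>3\xi_2^2 .
$$

*Proof.* Let $\mathbb E_j$ denote expectation under the density proportional to $u^jg(u)e^{-bu}$. Put $r_{j+1}=\mathbb E_ju$ and $\gamma_j=\mathbb E_j\gamma$. By (3), the $\xi_j$ are the cumulants of $u$ under $\mathbb E_0$. The first three moments are $r_1$, $r_1r_2$ and $r_1r_2r_3$. Thus $\xi_1=r_1>0$, $\xi_2=r_1(r_2-r_1)>0$, and

$$
2\xi_1\xi_3-3\xi_2^2=r_1^2\,(2r_2r_3-3r_2^2+r_1^2). \tag{9}
$$

For $\phi=1$ and for $\phi=\gamma$, integrating the derivative of $\phi\,u^{j+1}ge^{-bu}$ gives

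$$
b\,\mathbb E_j[u\phi]=\mathbb E_j\big[u\phi'+(j+1+\gamma)\phi\big]. \tag{10}
$$

Taking $\phi=1$ yields $br_{j+1}=j+1+\gamma_j$. Since $\gamma$ is increasing, it is positively correlated with $u$ under each $\mathbb E_j$. Hence $\gamma_0<\gamma_1<\gamma_2$.

Since $\gamma/u$ is decreasing, it is negatively correlated with $u$. So

$$
\gamma_1<\mathbb E_1[\gamma/u]\;\mathbb E_1u=\gamma_0\,\frac{r_2}{r_1}=\gamma_0\,\frac{2+\gamma_1}{1+\gamma_0}.
$$

This says $\gamma_1<2\gamma_0$, that is, $r_2<2r_1$. The first inequality follows.

For the second, take $\phi=\gamma$ and $j=0$ in (10), and apply (7). This gives $(1+\gamma_0)\gamma_1\le\frac73\gamma_0$. With $\delta=\gamma_1-\gamma_0>0$, it reads

$$
(1+\gamma_0)\,\delta\le\gamma_0\big(\tfrac43-\gamma_0\big).
$$

The right side is at most $4/9$. It is also at most $(1+\gamma_0)/3$, because $3\gamma_0^2-3\gamma_0+1>0$. Hence $\delta\le1/3$. Using $\gamma_2>\gamma_1$,

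$$
\begin{aligned}
b^2(2r_2r_3-3r_2^2+r_1^2)&>2(2+\gamma_1)(3+\gamma_1)-3(2+\gamma_1)^2+(1+\gamma_0)^2\\
&=1-2(1+\gamma_0)\delta-\delta^2\ \ge\ 1-\tfrac89-\tfrac19=0 .
\end{aligned}
$$

Now apply (9). $\square$

**Lemma 4 (Concavity in the count).** *Fix $K>0$. For real $k>0$ put $\mu=k/T(K,k)$ and $\Psi=T(K,k)/S(K,k)$. Then $\mu$ increases strictly with $k$, and $\Psi$ is a smooth, strictly concave function of $\mu$.*

*Proof.* Use $\tau=T(K,k)\in(0,\infty)$ as the variable, and write a dot for $d/d\tau$. Evaluate the $\xi_j$ at $b=K+k$, and put $f=1/\psi'(b)$ and $w=\xi_1$. Then $d/d\tau=f\,d/db$. Hence $\dot k=f$ and $\dot S=w$, and

$$
\mu=\int_0^1f(v\tau)\,dv,\qquad \frac1\Psi=\int_0^1w(v\tau)\,dv. \tag{11}
$$

Define

$$
\kappa=\frac{\dot f}f=f\xi_1,\qquad \omega=-\frac{\dot w}w=f\,\frac{\xi_2}{\xi_1},\qquad \chi=-\frac{\ddot w}{\dot w}=f\,\frac{\xi_3}{\xi_2}-\kappa .
$$

Lemma 3 says that

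$$
0<\omega<\kappa,\qquad \chi+\kappa>\tfrac32\omega. \tag{12}
$$

From $\kappa=fw$ we get $\dot\kappa=\kappa(\kappa-\omega)$. It follows that $\eta:=\ddot f/\dot f=2\kappa-\omega$.

Since $\dot f>0$ and $\dot w<0$, equation (11) gives $\dot\mu,\dot\Psi>0$. Put

$$
Q=\ddot\mu/\dot\mu,\qquad P=\ddot\Psi/\dot\Psi,\qquad \theta=\tfrac23\kappa .
$$

We show that $P<\theta<Q$. Then $d\Psi/d\mu=\dot\Psi/\dot\mu$ decreases strictly, as required.

*The bound $Q>\theta$.* From $\dot\mu=(\tau f-k)/\tau^2$ we get

$$
Q=\frac{\tau\dot f}{\tau f-k}-\frac2\tau,\qquad \dot Q=Q(\eta-Q)+\frac{2\eta-3Q}\tau .
$$

By (11), $Q=\frac23\eta>\theta$ at $\tau=0$. At a first point where $Q=\theta$, we would have $\dot Q-\dot\theta\le0$. But at such a point

$$
\dot Q-\dot\theta=\theta(\kappa-\theta)+\frac{2(\kappa-\omega)}\tau>0.
$$

So no such point exists.

*The bound $P<\theta$.* Put $J=S-\tau w>0$, so that $\dot\Psi=J/S^2$ and $\dot J=\tau\omega w$. Then $P=p_1-p_2$, where $p_1=\tau\omega w/J$ and $p_2=2w/S$. Direct calculation gives

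$$
\dot p_1=p_1\Big(\frac1\tau-\chi-p_1\Big),\qquad \dot p_2=-p_2\Big(\omega+\frac{p_2}2\Big),\qquad \frac{p_1}\tau=\frac{p_2}2\,(p_1+\omega).
$$

The last identity uses $S=J+\tau w$. Combining the three,

$$
\dot P=p_2\big(\tfrac32\omega-\chi-\tfrac32P\big)-P(\chi+P).
$$

By (11) and (12), $P=\omega-\frac23\chi<\theta$ at $\tau=0$. At a first point where $P=\theta$, we would have $\dot P-\dot\theta\ge0$. But at such a point (12) gives

$$
\dot P-\dot\theta=p_2\big(\tfrac32\omega-\chi-\kappa\big)-\theta\,(\chi+\kappa-\omega+\theta)<0.
$$

So no such point exists. $\square$

**The prices.** Write the tangent to the curve of Lemma 4 at $k=n$ as $\mu\mapsto\lambda K+\nu\mu$. Divide the tangent inequality by $\mu$. This gives

$$
\frac{\rho(K,k)^2}{\sigma(K,k)}\le\lambda\rho(K,k)+\nu\qquad(k>0), \tag{13}
$$

with equality exactly at $k=n$. That equality, multiplied by $n$, is (1).

At $k=1$ we have $\rho=\sigma=1$, so $\lambda+\nu>1$. At $k=n$ we have $\rho<1$, and Cauchy–Schwarz gives $\rho^2\le\sigma$. Thus $\lambda\rho(K,n)+\nu\le1<\lambda+\nu$, which forces $\lambda>0$.

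Divided by $k$, inequality (2) reads

$$
\frac{\rho(a,k)^2}{\sigma(a,k)}<\lambda\rho(a,k)+\nu.
$$

For $k=1$ this is $1<\lambda+\nu$. For an integer $k\ge2$ we have $0<\rho(a,k)<1$. The continuous function $\rho(K,\cdot)$ equals $1$ at $1$ and tends to $0$ at infinity. So some real $k'>1$ satisfies $\rho(K,k')=\rho(a,k)$. Lemma 2 and (13) now give

$$
\frac{\rho(a,k)^2}{\sigma(a,k)}<\frac{\rho(K,k')^2}{\sigma(K,k')}\le\lambda\rho(a,k)+\nu.\qquad\square
$$

## C Proof of Theorem 3 (many sizes, many peaks)

The data will be symmetric in the two categories. Strict concavity on slices then gives $L(K)=\ell(K/2,K/2)$, and each strict local maximum of $L$ gives one of $\ell$.

**One block.** Let $n$ be even. Before averaging, an observation $(n/2,n/2)$ contributes $nU_n(K)$ to $K^2L'(K)$. An observation $(n,0)$ or $(0,n)$ contributes $-n^2Z_n(K)$. Here

$$
U_n=\frac{K^2}n\sum_{j<n/2}\frac1{(K+2j)(K+2j+1)},\qquad Z_n=\frac{K^2}{n^2}\sum_{j<n}\frac j{(K+j)(K+2j)} .
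$$

Put $z=K/n$. The sum in $U_n$ consists of the even-indexed terms of

$$
\sum_{j<n}\frac1{(K+j)(K+j+1)}=\frac n{K(K+n)}.
$$

These terms decrease with $j$, so

$$
\frac z{2(1+z)}\le U_n\le\frac z{1+z}.
$$

Bounding the terms of $Z_n$ gives

$$
Z_n\le\tfrac12,\qquad Z_n\le\tfrac12z^2\log(1+1/z)\le\tfrac12z^{3/2},\qquad Z_n(n)\ge\frac{n-1}{12n}\ge\frac1{24}.
$$

Therefore $F_n=U_n-24Z_n$ satisfies

$$
|F_n|\le12\min(1,z),\qquad F_n\ge\frac z3\ \text{ at }z=10^{-4},\qquad F_n\le-\frac z3\ \text{ at }z=1.
$$

**Separated blocks.** For $i=1,\dots,m$ put $n_i=10^{9i}$ and $W_i=10^{6i}$, and let $C=n_m^2$. Take $CW_i/n_i$ copies of $(n_i/2,n_i/2)$. Take $12CW_i/n_i^2$ copies each of $(n_i,0)$ and $(0,n_i)$. All these multiplicities are integers, and $K^2L'(K)$ is a positive multiple of $\sum_iW_iF_{n_i}(K)$.

Evaluate at $K=zn_j$, with $z\in\{10^{-4},1\}$. The $j$th term has absolute value at least $zW_j/3$. The other terms total at most

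$$
\frac{12W_j}{10^6-1}+\frac{12zW_j}{999}<0.14\,zW_j .
$$

So $L'(10^{-4}n_j)>0>L'(n_j)$. Each of the $m$ disjoint intervals $(10^{-4}n_j,n_j)$ thus contains a local maximum of $L$. It is strict because $L$ is analytic and nonconstant. $\square$

## D Proofs of the corollaries

**Corollary 1.** Call the iteration map $M$. Its fixed points are the stationary points of $\ell$. The function $a\,h_c(a)=\mathbb E\sum_{j<x_c}a/(a+j)$ is nondecreasing, and $h_0$ is decreasing. So $M$ preserves the coordinatewise order. Also

$$
M(\mathbf a(t))=\frac{t}{h_0\big(\sum_{c\ge1}a_c(t)\big)}\;\mathbf a(t).
$$

The scalar exceeds $1$ for $t>t^\star$ and is less than $1$ for $t<t^\star$.

Given a start $\alpha$, choose $t_-<t^\star<t_+$ with $\mathbf a(t_+)\le\alpha\le\mathbf a(t_-)$. The orbit of $\mathbf a(t_+)$ increases and stays below $\alpha^\star$. The orbit of $\mathbf a(t_-)$ decreases and stays above $\alpha^\star$. Both converge to positive fixed points, hence to $\alpha^\star$. The orbit of $\alpha$ lies between them.

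The Jacobian of $M$ at $\alpha^\star$ is $I+\operatorname{diag}(\alpha^\star)\nabla^2\ell(\alpha^\star)/t^\star$. Its eigenvalues are real and less than $1$, because the Hessian is negative definite. Its entries are nonnegative, so by Perron–Frobenius its spectral radius is an eigenvalue. The spectral radius is therefore less than $1$, which gives the geometric rate. $\square$

**Corollary 2.** The population law is mixed, and the law of total variance gives

$$
D=d-1+(n-1)\sum_c\frac{\operatorname{Var}(p_c)}{\mathbb E p_c}>d-1.
$$

So Theorem 1(a) applies. Its hypotheses are open conditions on laws over the finite set $\{x:|x|=n\}$. The score is linear in $\pi$, and the Hessian at $\alpha^\star$ is nonsingular. By the implicit function theorem and uniqueness, $\alpha^\star$ is a smooth function of $\pi$ near the population law. The strong law for the empirical frequencies gives eventual existence, uniqueness and convergence. The multinomial central limit theorem and the delta method give asymptotic normality. $\square$
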